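\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\CCDC}{Schulze-\textsc{CCDC}}
\newcommand{\ser}{\mathbin{\triangleright}}
\newcommand{\Par}{\mathop{\big\Vert}}
\newcommand{\Net}{\mathcal N}
\DeclareMathOperator{\core}{core}
\newcommand{\EP}[3]{\begin{center}\small
\begin{tabular}{lp{0.75\textwidth}}\toprule
\multicolumn{2}{c}{\textsc{#1}}\\\midrule
\textbf{Given:}&#2\\ \textbf{Question:}&#3\\\bottomrule
\end{tabular}\end{center}}

\title{A Trichotomy for Constructive Control by Deleting Candidates\\ in Schulze Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maushagen et al.\ [IJCAI 2024], repairing a reduction of Menton and Singh, showed that it is NP-complete to decide whether a given candidate can be made a Schulze winner by deleting at most $\ell$ of the $m$ candidates. Their reduction uses an unbounded number of voters. We classify the problem for every fixed number $n$ of voters with strict preferences, in both winner models. It is in P for $n\le3$ in the nonunique-winner model and for $n\le4$ in the unique-winner model, and it is NP-complete in all other cases. A second threshold lies between five and six voters. For $n\le5$, the problem is fixed-parameter tractable in~$\ell$. For $n\ge6$, it is W[1]-hard, it is NP-hard to approximate within $m^{1-\varepsilon}$, and under the exponential-time hypothesis it has no $f(\ell)m^{o(\ell)}$-time algorithm. Our main algorithmic tool is a fixed-parameter algorithm for moving a vertex of a digraph into a source component by deleting few vertices.
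\end{abstract}

\section{Introduction}

The Schulze method \citep{Sch11} compares candidates by the strongest chains of pairwise victories between them. It has good axiomatic properties, its winners are easy to compute, and a number of organizations vote with it. This makes it important to know how hard it is to tamper with.

In \emph{electoral control} \citep{BTT92}, a chair changes the structure of an election to obtain a desired outcome. We study \emph{constructive control by deleting candidates} (CCDC), where the chair may remove at most $\ell$ candidates and wants a candidate $p$ to win. \citet[Theorems~1 and~2]{MNNRS24} proved \CCDC\ NP-complete in both winner models. In their reduction, both the number of voters and $\ell$ grow with the input formula. Their result thus says nothing about a small panel that ranks many options, or about a chair who can afford only a few deletions. We determine exactly how many voters are needed for each kind of hardness.

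\begin{theorem}\label{thm:main}
Fix the number $n\ge1$ of voters, each casting a strict linear order.
\begin{enumerate}
\item \CCDC\ is in P if $n\le3$ in the nonunique-winner model, and if $n\le4$ in the unique-winner model.
\item In the remaining cases with $n\le5$, it is NP-complete and fixed-parameter tractable in~$\ell$.
\item If $n\ge6$, it is NP-complete and W[1]-hard for the parameter $\ell$ in both models.
\end{enumerate}
\end{theorem}

Table~\ref{tab:results} shows where each case is proved. For $n\ge6$ we also show that the trivial algorithms are close to optimal. Exhaustive search takes time $m^{\ell+O(1)}$ for $m$ candidates, and time $f(\ell)m^{o(\ell)}$ is impossible under the exponential-time hypothesis (ETH). Deleting all rivals when $p$ does not already win approximates the optimum within a factor of $m$, and achieving $m^{1-\varepsilon}$ is NP-hard.

\begin{table}[ht]
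\centering
\caption{Complexity of \CCDC\ with $n$ voters. The parameter is the deletion limit.}\label{tab:results}
\smallskip
\begin{tabular}{lll}\toprule
&Nonunique-winner model&Unique-winner model\\\midrule
$n\le3$&P (Thm.~\ref{thm:p})&P (Thm.~\ref{thm:p})\\
$n=4$&NP-c.\ (Thm.~\ref{thm:np}), FPT (Cor.~\ref{cor:four})&P (Thm.~\ref{thm:p})\\
$n=5$&NP-c.\ (Thm.~\ref{thm:np}), FPT (Thm.~\ref{thm:five})&NP-c.\ (Thm.~\ref{thm:np}), FPT (Thm.~\ref{thm:five})\\
$n\ge6$&NP-c., W[1]-hard (Thm.~\ref{thm:six})&NP-c., W[1]-hard (Thm.~\ref{thm:six})\\\bottomrule
\end{tabular}
\end{table}

\paragraph{Related Work:}
Control in Schulze elections was studied by \citet{PX12} and \citet{MS13}. The latter proposed a reduction to \CCDC\ in which some paths must be cut while certain ``negation candidates'' must stay reachable. \citet{MNNRS24} corrected it by introducing a second edge weight. Our reduction for six or more voters keeps this architecture, but realizes it with six or seven votes and a small deletion limit. \citet{HLM13} proved fixed-parameter tractability in the number of candidates. With the chair's limit as the parameter, they showed W[2]-hardness of constructive control by adding candidates and by adding or deleting voters. We know of no earlier classification of \CCDC\ by the deletion limit or by the number of voters.

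\citet{CFNT17} investigated candidate control with few voters for other rules, and \citet{Bac19} developed the method of assembling majority graphs from two-voter pieces. \citet{CRSS26} obtained dichotomies in the number of voters for a different Schulze problem, nominee selection by parties, which is hard from three voters on. The four-layer cycle in our proof of Theorem~\ref{thm:np} also occurs in their four-voter construction.

Our algorithms use the flow augmentation of \citet{KKPW}, the degree orderings of \citet{Pil13}, and the idea of independence covering due to \citet{LPSSZ20}. The cut problem that we solve amounts to finding a strongly connected set that contains $p$ and has few in-neighbors. \citet{SVM25} gave a fixed-parameter algorithm for finding large strongly connected sets when in- and out-neighbors are bounded together. In our setting the number of out-neighbors is unbounded.

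\section{Preliminaries}

An \emph{election} $(C,V)$ has a set $C$ of $m$ candidates and a list $V$ of $n\ge1$ strict linear orders on~$C$. Let $D(a,b)$ be the number of votes preferring $a$ to $b$ minus the number preferring $b$ to~$a$; note that $D(a,b)\equiv n\pmod 2$. The \emph{weighted majority graph} has an edge $(a,b)$ of weight $D(a,b)$ for all $a\ne b$. We write $G_\theta$ for the digraph on $C$ formed by the edges of weight at least~$\theta$. Deleting a set $X$ of candidates turns $G_\theta$ into $G_\theta-X$.

\paragraph{Schulze:}
Let $P(a,b)$ be the largest $\theta$ such that $a$ reaches $b$ in $G_\theta$. Candidate $p$ is a \emph{winner} if $P(p,c)\ge P(c,p)$ for all $c\ne p$. Winners can be computed in polynomial time, and the relation $P(a,b)>P(b,a)$ is transitive \citep{Sch11}.

\EP{Schulze-Constructive Control by Deleting Candidates}
{An election $(C,V)$, a candidate $p\in C$, and $\ell\in\mathbb N$.}
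{Is there a successful set $X\subseteq C\setminus\{p\}$ with $|X|\le\ell$?}

Here $X$ is \emph{successful} if, after its deletion, $p$ is a winner (\emph{nonunique-winner model}) or the only winner (\emph{unique-winner model}). Both problems are in NP. We call the candidates outside $X$ \emph{survivors}. A problem is \emph{fixed-parameter tractable} (FPT) in $\ell$ if it can be solved in time $f(\ell)$ times a polynomial, for a computable~$f$. We write $[r]=\{1,\dots,r\}$.

A vertex $p$ is \emph{secure} in a digraph if every vertex that reaches $p$ is reachable from~$p$, that is, if $p$ lies in a source component. In a tournament, $p$ is secure exactly if it reaches every vertex.

\begin{lemma}\label{lem:basic}
The following hold in every election.
\begin{enumerate}
\item[(a)] $p$ is a winner if and only if it is secure in $G_\theta$ for all $\theta\ge1$.
\item[(b)] $p$ is the unique winner if and only if $P(p,c)>P(c,p)$ for all $c\ne p$. In that case, $p$ reaches all candidates in $G_1$.
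\item[(c)] If $D(c,p)=n$ for some $c$, then $p$ is not a winner. If $D(c,p)\ge\max\{1,n-2\}$ for some $c$, then $p$ is not the unique winner.
\end{enumerate}
\end{lemma}
\begin{proof}
If $P(a,b)\le0$, then $D(a,b)\le0$ and thus $P(b,a)\ge0$. Hence $P(a,b)>P(b,a)$ implies $P(a,b)\ge1$, which gives~(a). By transitivity, every nonwinner $c$ has a winner $w$ with $P(w,c)>P(c,w)$, and (b) follows. Finally, $G_n$ is transitive, so $D(c,p)\ge1$ implies $P(p,c)\le n-2$. This gives~(c).
\end{proof}

\paragraph{Patterns:}
We describe pairs of votes by series-parallel expressions, called \emph{patterns}. A pattern contains each candidate once and is built with the operations $\ser$ and $\parallel$. A set stands for the $\parallel$-composition of its members. The \emph{first vote} of a pattern lists the candidates from left to right. The \emph{second vote} does the same after the order of the operands of every $\parallel$ has been reversed. Consider the smallest subexpression containing two candidates $a$ and $b$, with $a$ on the left. The two votes together contribute $2$ to $D(a,b)$ if its operation is $\ser$, and $0$ if it is~$\parallel$.

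\section{Schulze Resists Constructive Control with Few Voters}

We begin with the smallest numbers of voters for which the problem is hard.

\begin{theorem}\label{thm:np}
\CCDC\ is NP-complete for $n\in\{4,5\}$ in the nonunique-winner model and for $n=5$ in the unique-winner model. Under ETH, none of these cases is solvable in time $2^{o(\ell)}m^{O(1)}$.
\end{theorem}
\begin{proof}
Take a \textsc{Vertex Cover} instance, consisting of a nonempty graph $(U,E)$ without isolated vertices and a bound $h\le|U|$. Put $\ell=2|E|+h$. Besides $p$, we create
\begin{itemize}
\item for each $u\in U$, a candidate $a_u$ and a set $S_u$ of $\deg(u)+1$ candidates;
\item for each $e\in E$, a set $B_e$ of $\ell+1$ candidates and a candidate $x_{u,e}$ for each $u\in e$.
\end{itemize}
Let $L_u=\{x_{u,e}:e\ni u\}$ and $L_e=\{x_{u,e}:u\in e\}$. Let $A=\{a_u:u\in U\}$, and let $S$, $L$, $B$ be the unions of the sets $S_u$, $L_u$, $B_e$. The patterns
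\[
(B\ser p)\parallel\Par_{u\in U}\bigl((S_u\cup\{a_u\})\ser L_u\bigr)
\qquad\text{and}\qquad
(p\ser A)\parallel S\parallel\Par_{e\in E}(L_e\ser B_e)
\]
give four votes. Their positive edges all have weight two and are
\begin{equation}\label{eq:edges}
p\to A,\qquad a_u\to L_u,\qquad L_e\to B_e,\qquad S_u\to L_u,\qquad B\to p.
\end{equation}

For a vertex cover $K$ of size at most $h$, let $X_K=\bigcup_{u\in K}S_u\cup\bigcup_{u\notin K}L_u$. Then $|X_K|=2|E|+|K|\le\ell$. After deleting $X_K$, the survivors in $S$ lie on no edge of~\eqref{eq:edges}, and $p$ reaches all other survivors along edges of the first three types.

Conversely, suppose that $|X|\le\ell$ and that
\begin{equation}\label{eq:cover}
L_e\not\subseteq X\text{ for every }e\in E,\qquad\text{and}\qquad L_u\subseteq X\text{ or }S_u\subseteq X\text{ for every }u\in U.
\end{equation}
Then $K=\{u:L_u\not\subseteq X\}$ is a vertex cover with $2|E|+|K|\le|X|$, so $|K|\le h$. In each case below, it therefore suffices to show that $X_K$ is successful and that every successful $X$ with $|X|\le\ell$ satisfies~\eqref{eq:cover}. Such an $X$ leaves a survivor in every $B_e$.

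\emph{Case 1: four voters, nonunique winner.} Here $G_1=G_2$ is given by~\eqref{eq:edges}, and $G_3$ has no edges. Thus $X_K$ is successful. Let $X$ be successful. A survivor in $B_e$ reaches $p$, so it is reachable from $p$, and hence $L_e\not\subseteq X$. If both $S_u$ and $L_u$ had survivors, a survivor in $S_u$ would reach $p$ without having an incoming edge. So \eqref{eq:cover} holds.

\emph{Case 2: five voters, nonunique winner.} Add a set $Q$ of $\ell+1$ candidates, replace $p$ by $(Q\ser p)$ in both patterns, and add a vote $p\,A\,S\,L\,B\,Q$. Now $G_5$ has no edges, and $G_3$ is given by~\eqref{eq:edges} with $B\to p$ replaced by $B\to Q\to p$. Thus $p$ is secure in $G_3-X_K$. As $D(p,s)=1$ for $s\in S$, it also reaches all survivors in $G_1-X_K$. So $X_K$ is successful. For the converse, $Q$ has a survivor, and the argument of Case~1 applies to~$G_3$.

\emph{Case 3: five voters, unique winner.} Add a vote $p\,A\,L\,B\,S$ to the original four. The first three types of edges in~\eqref{eq:edges} get weight three, and the last two get weight one. All other pairs follow the fifth vote with weight one. After deleting $X_K$, each survivor $c\notin S\cup\{p\}$ has $P(p,c)=3>P(c,p)$. Each survivor $s\in S$ loses to all survivors outside $S$, so $P(s,p)<0<P(p,s)$. Thus $X_K$ is successful. Now let $X$ be successful. A survivor $b\in B_e$ has $P(b,p)\ge1$, hence $P(p,b)\ge3$, and so $L_e\not\subseteq X$. If $s\in S_u$ and a member of $L_u$ both survived, then $P(s,p)\ge1\ge P(p,s)$. So \eqref{eq:cover} holds.

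Under ETH, \textsc{Vertex Cover} has no $2^{o(|U|+|E|)}$-time algorithm \citep{IPZ01}. As $\ell=O(|E|)$, the last claim follows.
\end{proof}

With six voters, the chair can be forced to cut paths of one strength while preserving paths of another. This makes the problem much harder.

\begin{theorem}\label{thm:six}
Fix $n\ge6$, $0<\varepsilon<1$, and either winner model. Consider the task of distinguishing $n$-voter instances that have a successful set of size at most $\ell$ from those that have none of size at most $\ell m^{1-\varepsilon}$. This task is NP-hard and W[1]-hard for the parameter~$\ell$. Under ETH, it cannot be solved in time $f(\ell)m^{o(\ell)}$ for any computable~$f$.
\end{theorem}
\begin{proof}
Two opposite votes do not change any weight, so we may assume $n\in\{6,7\}$. We reduce from \textsc{Clique}, given by a graph on $[r]$ and a number $k$ with $2\le k\le r$. Put $\ell=2k$. A \emph{block} is a set of $M$ candidates, where $M$ is chosen at the end.

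\emph{Candidates.} We create $p$, blocks $S_1,S_2,T_0$, and, for each $i\in[2k]$, \emph{selectors} $x_{i,1},\dots,x_{i,r}$ and blocks $Y_{i,0},\dots,Y_{i,r}$. The indices in $I_1=[k]$ form side~1, and those in $I_2=[2k]\setminus[k]$ form side~2. For $i\in I_\sigma$, \emph{track $i$} is the sequence
\[
S_\sigma,\ Y_{i,0},\ x_{i,1},\ Y_{i,1},\ \dots,\ x_{i,r},\ Y_{i,r},\ T_0.
\]
For $i,j\in[k]$, the selectors $x_{i,u}$ and $x_{k+j,v}$ \emph{conflict} if $i=j$ and $u\ne v$, or if $i\ne j$ and $\{u,v\}$ is not an edge (this includes $u=v$). One can choose a selector from every track without conflicts if and only if the graph has a $k$-clique. For each conflicting pair we create another block. Let $N$ be the union of these blocks, and $N(x)$ the union of those whose pair contains~$x$. Let $W_\sigma$ consist of the selectors and the members of the $Y$-blocks of side~$\sigma$. Put
\[
W=W_1\cup W_2,\qquad S=S_1\cup S_2,\qquad A_\sigma=\bigcup_{i\in I_\sigma}Y_{i,0},\qquad B=\bigcup_{i\in[2k]}Y_{i,r}.
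\]

\emph{Votes.} The first six votes come from the following patterns, where $\sigma\in\{1,2\}$:
\begin{align*}
\Pi_\sigma&=(S_\sigma\ser A_\sigma)\parallel\Lambda_{3-\sigma}\parallel\Par_{i\in I_\sigma,\,u\in[r]}\bigl(x_{i,u}\ser(Y_{i,u}\cup N(x_{i,u}))\bigr),\\
\Pi_3&=N\parallel\Bigl(p\ser\Bigl((B\ser T_0)\parallel S\parallel\Par_{i\in[2k],\,u\in[r]}(Y_{i,u-1}\ser x_{i,u})\Bigr)\Bigr).
\end{align*}
In the unique-winner model, $\Lambda_\sigma=S_\sigma\parallel(p\ser(W_\sigma\parallel T_0))$. In the nonunique-winner model,
\[
\Lambda_\sigma=(S_\sigma\cup\{p\})\ser\Bigl(\Par_{i\in I_\sigma}(Y_{i,0}\ser x_{i,1}\ser Y_{i,1}\ser\cdots\ser x_{i,r}\ser Y_{i,r})\Bigr)\ser T_0.
\]
Each candidate occurs once in each pattern, because a conflicting pair has one selector on each side. The second vote of $\Pi_3$ ends with $T_0\,N$. In the nonunique-winner model only, we change this ending to $N\,T_0$. If $n=7$, we add a vote $p\,S\,W\,N\,T_0$ that respects the order of every track; it agrees with all positive edges of the first six votes.

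Put $\theta=n-4$ in the unique-winner model and $\theta=n-2$ in the nonunique-winner model. Adding up the contributions gives these weights:
\begin{center}
\begin{tabular}{ll}\toprule
edges&weight\\\midrule
$p\to T_0$&$n$\\
$p\to W$&$n-2$\\
$p\to S$, and $x\to N(x)$ for each selector $x$&$n-4$\\
from a term of a track to the next term&$\theta$\\
from a term of a track to any other later term (nonunique-winner model only)&$n-4$\\
$N\to T_0$&$\theta-2$\\
all other edges&at most $n-6$\\\bottomrule
\end{tabular}
\end{center}

It remains to connect $T_0$ to~$p$. Let $q=(n+\theta)/2\le n-1$, and create blocks $T_1,\dots,T_q$. In the $j$th vote, insert the new blocks of index at least $j$ immediately before $p$, and the other new blocks immediately after $T_0$, both in increasing order of index. Only vote $i+1$ ranks $T_{i+1}$ above $T_i$, so the edges $T_i\to T_{i+1}$ have weight $n-2$ for $0\le i<q$. The edges $T_i\to p$ have weight $2i-n$, which equals $\theta$ for $i=q$.

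Let $T=T_0\cup\dots\cup T_q$. In every vote, $T_0$ is consecutive and comes after~$p$. Hence
\[
D(t_0,c)\le D(t,c)\le D(p,c)\qquad\text{for }t_0\in T_0,\quad t\in T\cup\{p\},\quad c\notin T\cup\{p\}.
\]
In particular, every edge of $G_\theta$ that enters $T\cup\{p\}$ from outside starts in~$B$. Together with the table, we obtain the following facts.
\begin{enumerate}
\item[(i)] Edges into $p$ have weight at most $\theta$, and edges into members of $S$ have weight at most $n-4$.
\item[(ii)] In $G_{n-4}$, the in-neighbors of a member of $N$ are exactly the two selectors of its pair.
\item[(iii)] In $G_\theta$, members of $N$ have no outgoing edges, and every path from $S$ to $p$ contains all selectors of some track.
\end{enumerate}

\emph{From a clique to control.} Delete one selector from each track, without conflicts. Then $p$ reaches all survivors in $W\cup T$ with strength at least $n-2$. It reaches all of $S\cup N$ with strength at least $n-4$, since every conflicting pair has a survivor. By~(i), $P(c,p)\le\theta$ for all $c\ne p$. By~(iii), $P(c,p)\le\theta-2$ for $c\in S\cup N$. So $p$ is a winner if $\theta=n-2$, and the unique winner if $\theta=n-4$.

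\emph{From control to a clique.} Let $X$ be successful with $|X|<M$, so that every block has a survivor. Suppose that $X$ contains no selector of some track. Then a survivor $s$ at the start of that track has $P(s,p)\ge\theta$, whereas $P(p,s)\le n-4$ by~(i). Suppose next that $X$ contains two conflicting selectors. Then a survivor $c$ in their block has $P(c,p)\ge\theta-2$ via $T_0,\dots,T_q$, whereas $P(p,c)\le n-6$ by~(ii). In either winner model, both situations contradict the success of~$X$. Thus $X$ contains a selector of every track and no conflicting pair, and there is a $k$-clique.

Finally, $m\le bM$ for an integer $b$ that is polynomial in $r$ and independent of~$M$. For $M=(2kb)^{\lceil1/\varepsilon\rceil}+1$, the reduction takes polynomial time and $\ell m^{1-\varepsilon}\le2kbM^{1-\varepsilon}<M$. The theorem follows because \textsc{Clique} is NP-hard, is W[1]-hard for $k$, and under ETH has no $f(k)r^{o(k)}$-time algorithm \citep[see][]{Cyg15}.
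\end{proof}

\section{Control with at Most Four Voters and a Variant of Vertex Cut}

We now turn to algorithms. Below the thresholds of Theorem~\ref{thm:np}, all necessary deletions are forced.

\begin{theorem}\label{thm:p}
\CCDC\ is in P for $n\le3$ in the nonunique-winner model and for $n\le4$ in the unique-winner model.
\end{theorem}
\begin{proof}
We compute a successful set that is contained in every successful set.

In the nonunique-winner model, Lemma~\ref{lem:basic}(c) forces us to delete all $c$ with $D(c,p)=n$. Afterwards, $p$ is secure in $G_n$, which suffices for $n\le2$. For $n=3$, it must also reach all survivors in the tournament~$G_1$. Deletions create no paths, so every candidate that is now unreachable must be deleted. Doing so leaves the others reachable, and $p$ wins.

In the unique-winner model with $n\le4$, every positive weight is at least $n-2$. Hence all $c$ with $D(c,p)>0$ must be deleted. By Lemma~\ref{lem:basic}(b), so must all candidates that are then unreachable from $p$ in~$G_1$. Every remaining $c\ne p$ has $P(p,c)\ge1>P(c,p)$.
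\end{proof}

The NP-complete cases with four or five voters in the nonunique-winner model lead to the following problem.

\EP{Source-Component Vertex Cut}
{A digraph $G$ on a set $C$ of $m$ vertices, a vertex $p$, a set $Z\subseteq C\setminus\{p\}$, and $k\in\mathbb N$.}
{Is there a set $X\subseteq Z$ with $|X|\le k$ such that $p$ is secure in $G-X$?}

\begin{theorem}\label{thm:cut}
\textsc{Source-Component Vertex Cut} can be solved deterministically in time $2^{O(k^5\log k)}m^{O(1)}$.
\end{theorem}

The proof uses two known results. A \emph{network} $\Net$ is a digraph with terminals $s,t$ and edge capacities in $\{1,\infty\}$. A \emph{cut} is a set of unit-capacity edges that meets all $s$-$t$ paths. A cut $E$ is a \emph{star cut} if, in $\Net-E$, the vertex $s$ reaches the tail but not the head of each edge of~$E$. Its \emph{core}, $\core_\Net(E)$, consists of those edges of $E$ whose head reaches $t$ in $\Net-E$.

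\begin{fact}[{\citealp[Theorem~3.2]{KKPW}}]\label{fact:flow}
Given $k$ and a network $\Net$ with $\nu$ vertices, one can compute in time $2^{O(k^4\log k)}\nu^{O(1)}$ a family of $2^{O(k^4\log k)}(\log\nu)^{O(k^3)}$ networks, each arising from $\Net$ by adding edges of infinite capacity, with the following property. For every star cut $E$ of $\Net$ with $|E|\le k$, there is a member $\Net'$ such that $s$ reaches the same vertices in $\Net'-E$ as in $\Net-E$, and $\core_{\Net'}(E)$ is a minimum cut of~$\Net'$.
\end{fact}

\begin{fact}[{\citealp{CCHPP16}}]\label{fact:sep}
Given a set $\Omega$ and $a,b\ge1$, one can compute in time $2^{O(a\log(a+b))}|\Omega|^{O(1)}$ a family of $2^{O(a\log(a+b))}\log(|\Omega|+2)$ subsets of $\Omega$ that is \emph{$(a,b)$-separating}: for all disjoint $A,B\subseteq\Omega$ with $|A|\le a$ and $|B|\le b$, some member contains $A$ and avoids~$B$.
\end{fact}

Fact~\ref{fact:flow} alone does not solve our problem. A deletion can make further vertices unreachable from $p$, and these must then be cut off as well. So a solution need not be a minimal cut between terminals known in advance. We show that when a greedy search among the minimum cuts fails, its trace tells us how to add edges that bring one more vertex of the solution into the core.

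\begin{proof}[Proof of Theorem~\ref{thm:cut}]
We may assume $k\ge2$. Let $H$ be $G$ with all edges reversed. For $p\in U\subseteq C$, let $\rho(U)$ be the set of vertices that reach $p$ in $H[U]$. The operator $\rho$ is monotone, and $\rho(\rho(U))=\rho(U)\subseteq U$. Let $\partial U$ be the set of vertices outside $U$ that have an in-neighbor in $U$ with respect to~$H$. Call $U$ \emph{good} if
\[
\rho(U)=U,\qquad\partial U\subseteq Z,\qquad|\partial U|\le k.
\]
If $U$ is good, then $\partial U$ is a solution. Conversely, if $X$ is a solution, then the set of vertices reachable from $p$ in $H-X$ is good.

\emph{The network.} Let $\Net_0$ have a sink $t$ and vertices $v^-,v^+$ for each $v\in C$, with $s=p^-$. Its edges are
\begin{itemize}
\item $(v^-,v^+)$ for $v\in C$, of capacity $1$ if $v\in Z$ and $\infty$ otherwise;
\item $(u^+,v^-)$ for each edge $(u,v)$ of $H$, of capacity $\infty$;
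\item $(v^+,t)$ for each $v\notin\rho(C)$, of capacity $\infty$.
\end{itemize}
All networks below arise from $\Net_0$ by adding edges of infinite capacity. For a set $Q$ of network vertices, put $Q^+=\{v\in C:v^+\in Q\}$. Call $Q$ \emph{tight} if $s\in Q$, $t\notin Q$, and the edges leaving $Q$ form a minimum cut. By submodularity, unions of tight sets are tight. Every tight $Q$ has $p\in Q^+$, as $p\notin Z$.

\emph{The algorithm.} Fix a $(1,k)$-separating family $\mathcal F$ on~$C$. A call on a network $\Net$ applies Fact~\ref{fact:flow}. For each resulting $\Net'$ that has a cut of size at most $k$, it performs two steps.
\begin{enumerate}
\item Put $U_0=\rho(C)$. For $j=0,1,\dots$, let $Q_j$ be the largest tight set of $\Net'$ with $Q_j^+\subseteq U_j$. If there is no such set, go to Step~2. Otherwise put $U_{j+1}=\rho(Q_j^+)$, and accept if $U_{j+1}=U_j$.
\item Call the sets $U_j\setminus U_{j+1}$ from Step~1 \emph{layers}. For each $F\in\mathcal F$, form a network from $\Net'$ by adding an infinite-capacity edge $(u^+,v^+)$ for every edge $(u,v)$ of $H$ such that $v\in F$ and $u,v$ lie in the same layer. Make a recursive call on that network.
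\end{enumerate}
We start with $\Net_0$, allow $k+1$ levels of calls, and reject if no call accepts.

To find $Q_j$, temporarily add infinite-capacity edges $(v^+,t)$ for all $v\notin U_j$ and compute a maximum flow. The set $Q_j$ exists exactly if the flow value is unchanged, and it then consists of the vertices that cannot reach $t$ in the residual network. The sets $U_j$ shrink, so Step~1 takes polynomial time. The total time is $2^{O(k^5\log k)}(\log m)^{O(k^4)}m^{O(1)}$. This is within the stated bound, since $(\ln m)^a\le a!\,m$ for all $a\in\mathbb N$.

\emph{Soundness.} If Step~1 accepts, then $U_j=Q_j^+=\rho(U_j)$. For every $v\in\partial U_j$, the edge $(v^-,v^+)$ leaves $Q_j$. The edges leaving $Q_j$ have total capacity at most $k$, so $U_j$ is good.

\emph{Completeness.} In a yes-instance, fix a good set $S$ all of whose vertices are reachable from $p$ in $H[S]$. Put $X=\partial S$ and
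\[
E=\{(x^-,x^+):x\in X\},\qquad\widehat S=\{v^-:v\in S\cup X\}\cup\{v^+:v\in S\}.
\]
Call $\Net$ \emph{faithful} if the set reachable from $s$ in $\Net-E$ is exactly $\widehat S$. In a faithful network, $E$ is a star cut. The network $\Net_0$ is faithful, because $S\subseteq\rho(C)$.

We claim that a call on a faithful $\Net$ either accepts in Step~1 or forms in Step~2 a faithful $\Net''$ with $\core_{\Net''}(E)\supsetneq\core_\Net(E)$. As $|E|\le k$, the claim implies acceptance within $k+1$ levels.

By Fact~\ref{fact:flow}, the call considers a faithful $\Net'$ in which $K=\core_{\Net'}(E)$ is a minimum cut. Adding edges cannot shrink the core, so $K\supseteq\core_\Net(E)$. Suppose that Step~1 does not accept for~$\Net'$. Let $R$ be the set reachable from $s$ in $\Net'-K$. Then $R$ is tight and contains~$\widehat S$, and $t\notin R$ gives $R^+\subseteq U_0$. Let $j$ be the largest index for which $U_j$ is defined and contains~$R^+$. Then $Q_j$ exists and contains $R$, so $U_{j+1}$ is defined, and
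\begin{equation}\label{eq:layer}
S=\rho(S)\subseteq\rho(Q_j^+)=U_{j+1}.
\end{equation}

By the choice of $j$, there is some $w\in R^+\setminus U_{j+1}$. Since $\rho(U_j)=U_j$, there is a path from $w$ to $p$ in $H[U_j]$. This path leaves $R^+$, as otherwise $w\in\rho(Q_j^+)$. Let $(u,x)$ be its first edge that leaves~$R^+$. Neither $u$ nor $x$ belongs to $U_{j+1}$, for otherwise $w$ would reach that vertex, and then $p$, inside $H[Q_j^+]$. Thus $u$ and $x$ lie in the layer $U_j\setminus U_{j+1}$, which avoids $S$ by~\eqref{eq:layer}. Moreover, $u^+\in R$ gives $x^-\in R$, while $x^+\notin R$. Hence $(x^-,x^+)\in K$, and in particular $x\in X$.

Choose $F\in\mathcal F$ with $F\cap X=\{x\}$, and let $\Net''$ be the network formed for~$F$. To see that it is faithful, consider a new edge $(a^+,v^+)$ with $a\in S$. As $(a,v)$ is an edge of $H$, we have $v\in S\cup X$. If $v\in X$, then $v=x$, and the layer of $x$ contains $a\in S$, which is impossible. So no new edge leaves~$\widehat S$.

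Finally, $u^+\in R\setminus\widehat S$. Therefore $\Net'-K$ has a path from $s$ to $u^+$, and this path uses an edge of~$E$. Let $e\in E\setminus K$ be the last such edge. In $\Net''-E$, the head of $e$ reaches $u^+$, the new edge $(u^+,x^+)$ is present, and $x^+$ reaches $t$ because $(x^-,x^+)\in K$. Thus $\core_{\Net''}(E)\supseteq K\cup\{e\}$, which proves the claim.
\end{proof}

\begin{corollary}\label{cor:four}
For $n=4$, \CCDC\ in the nonunique-winner model is solvable in time $2^{O(\ell^5\log\ell)}m^{O(1)}$.
\end{corollary}
\begin{proof}
Delete all $c$ with $D(c,p)=4$, as Lemma~\ref{lem:basic}(c) requires, and reduce the limit accordingly. Now a set $X$ is successful exactly if $p$ is secure in $G_2-X$, so Theorem~\ref{thm:cut} applies.
\end{proof}

\section{Control with Five Voters Is Fixed-Parameter Tractable}

With five voters, both $G_3$ and $G_1$ matter. Two interacting levels caused the hardness in Theorem~\ref{thm:six}. Here, however, $G_1$ is a tournament, and tournaments have few small minimal separators.

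\begin{theorem}\label{thm:five}
For $n=5$, \CCDC\ is solvable in time $2^{O(\ell)}m^{O(1)}$ in the unique-winner model and in time $2^{O(\ell^5\log\ell)}m^{O(1)}$ in the nonunique-winner model.
\end{theorem}

We need two lemmas. A digraph is \emph{semicomplete} if any two distinct vertices are joined by at least one edge. A \emph{$k$-split} is a partition $(U,Y,R)$ of its vertices, with empty parts allowed, such that $|Y|\le k$ and no edge leads from $R$ to~$U$. The first lemma follows the degree-ordering method of \citet{Pil13}.

\begin{lemma}\label{lem:split}
Given $k\ge1$ and a semicomplete digraph with $\mu$ vertices, one can compute in time $2^{O(k)}\mu^{O(1)}$
\begin{enumerate}
\item[(a)] a list of at most $2^{7k}(\mu+1)$ $k$-splits such that every $k$-split $(U,Y,R)$ has a listed split $(U',Y',R')$ with $U\subseteq U'$ and $R\subseteq R'$; and
\item[(b)] a set $J$ of at most $7k$ vertices that meets $U$ for every $k$-split $(U,Y,R)$ with $U\ne\emptyset$.
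\end{enumerate}
\end{lemma}
\begin{proof}
Fix a spanning tournament, and sort the vertices by nondecreasing in-degree in it. Let $I_j$ consist of the first $j$ vertices, meaning none for $j\le0$ and all for $j\ge\mu$.

Consider a $k$-split $(U,Y,R)$, and put $i=|U|$. In the tournament, every vertex of $U$ has in-degree less than $i+k$. A vertex of $R$ has all of $U$ as in-neighbors. So if its in-degree is less than $i+k$, it has fewer than $k$ in-neighbors in~$R$. There are at most $2k-1$ such vertices, since a tournament on $z$ vertices has average in-degree $(z-1)/2$. Hence at most $i+3k$ vertices have in-degree less than $i+k$, and $U\subseteq I_{i+3k}$. Symmetrically, $R$ lies among the last $|R|+3k\le\mu-i+3k$ vertices, so $R\cap I_{i-3k}=\emptyset$.

For (a), go through all $i\in\{0,\dots,\mu\}$ and all sets $A$ with $I_{i-3k}\subseteq A\subseteq I_{i+3k}$. Let $\bar A$ be the complement of~$A$. Enumerate the inclusion-minimal sets $Y'$ of size at most $k$ that contain an endpoint of every edge of the given digraph from $\bar A$ to~$A$. Branching on the two ends of an uncovered edge finds them all and shows that there are at most~$2^k$. For each, list $(A\setminus Y',Y',\bar A\setminus Y')$. Given $(U,Y,R)$, the set $A=U\cup I_{|U|-3k}$ is among those tried and avoids~$R$. So $Y$ covers the edges from $\bar A$ to $A$ and contains some enumerated $Y'$, whose split is as required.

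For (b), take $J=I_{7k}$. If $|U|\le4k$, then $U\subseteq J$. Otherwise $I_{k+1}$ avoids $R$ and is too large to lie in $Y$, so it meets~$U$.
\end{proof}

The second lemma turns a reachability requirement into a restriction on the deletable vertices. Its last step adapts the independence covering argument of \citet{LPSSZ20} to hypergraphs.

\begin{lemma}\label{lem:cover}
Let $T$ be a tournament on a set $C$ of $m$ vertices, let $p\in C$ and $k\ge1$, and let $J'\subseteq C\setminus\{p\}$ have size at most~$7k$. Put $\Omega=C\setminus(J'\cup\{p\})$. In time $2^{O(k^2)}m^{O(1)}$, one can compute a family $\mathcal Z$ of subsets of $\Omega$ such that, for every $X\subseteq\Omega$ with $|X|\le k$, the vertex $p$ reaches all of $J'$ in $T-X$ if and only if $X$ is contained in a member of~$\mathcal Z$.
\end{lemma}
\begin{proof}
Call $Y\subseteq\Omega$ an \emph{obstruction} if $|Y|\le k$ and, for some $q\in J'$, it is an inclusion-minimal set meeting all paths from $p$ to~$q$. We must cover exactly those sets of size at most $k$ that contain no obstruction. If the empty set is an obstruction, we return the empty family, so assume that it is not.

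An obstruction $Y$ for $q$ gives a $k$-split $(U,Y,R)$ with $q\in U$, where $R$ is the set reachable from $p$ in $T-Y$. The corresponding listed split of Lemma~\ref{lem:split}(a) has $p\in R'$, $q\in U'$, and $Y'\subseteq Y$. Minimality gives $Y'=Y$. So every obstruction is the middle part of a listed split, and we can enumerate them all.

Let $\emptyset\ne\Omega'\subseteq\Omega$. Form a digraph on $C'=\Omega'\cup J'\cup\{p\}$ that has an edge $(a,b)$ whenever $T$ has a path from $a$ to $b$ with no inner vertex in~$C'$. This digraph is semicomplete. After deleting any $Y\subseteq\Omega'$, it has the same reachability relation on $C'\setminus Y$ as $T-Y$. The previous paragraph, applied to this digraph, shows that $\Omega'$ contains at most
\[
2^{7k}(|\Omega'|+7k+2)\le10k\,2^{7k}|\Omega'|
\]
obstructions. Hence some vertex of $\Omega'$ lies in at most $d=10k^22^{7k}$ of them. Starting with $\Omega'=\Omega$ and repeatedly removing such a vertex, we order $\Omega$ so that each vertex $v$ is the first member of at most $d$ obstructions. Let $B(v)$ be their union, so $|B(v)|\le kd$.

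Take a $(k,k^2d)$-separating family on~$\Omega$. From each member $F$, remove the first member of every obstruction contained in $F$, and put the resulting set $Z_F$ into~$\mathcal Z$. No $Z_F$ contains an obstruction. Conversely, let $X$ have size at most $k$ and contain no obstruction. Some $F$ contains $X$ and avoids $\bigl(\bigcup_{v\in X}B(v)\bigr)\setminus X$. If some $v\in X$ were the first member of an obstruction $Y\subseteq F$, then $Y\subseteq B(v)\cap F\subseteq X$, a contradiction. Thus $X\subseteq Z_F$. The time bound follows from Fact~\ref{fact:sep} and $\log d=O(k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
First make the deletions forced by Lemma~\ref{lem:basic}(c): all $c$ with $D(c,p)\ge3$ in the unique-winner model, and all $c$ with $D(c,p)=5$ in the nonunique-winner model. Let $C$ be the remaining candidates and $k$ the remaining limit. The case $k\le0$ is trivial.

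\emph{Unique-winner model.} Now $P(c,p)\le1$ in every subelection. We claim that $X$ is successful if and only if $C\setminus X$ has a partition into $U\ni p$ and $R$ such that $p$ reaches all of $U$ in $G_3[U]$ and $G_1$ has no edge from $R$ to~$U$.

Given such a partition, $P(p,c)\ge3>P(c,p)$ for $c\in U\setminus\{p\}$, and $P(p,c)>0>P(c,p)$ for $c\in R$. Conversely, let $X$ be successful. Let $U$ consist of the survivors that reach $p$ in $G_1-X$, and $R$ of the others. No edge of $G_1$ leads from $R$ to~$U$. Each $c\in U\setminus\{p\}$ has $P(p,c)\ge3$. A path witnessing this lies in $U$, because all its vertices reach~$c$. This proves the claim.

Apply Lemma~\ref{lem:split}(a) to~$G_1$. For each listed $(U',Y',R')$ with $p\in U'$, let $U''$ be the set reachable from $p$ in $G_3[U']$, and put $X'=C\setminus(U''\cup R')$. By the claim, $X'$ is successful. We accept if some such $X'$ has size at most~$k$. If $X$ is successful and $|X|\le k$, the claim gives a $k$-split $(U,X,R)$. For the corresponding listed split we have $U\subseteq U''$ and $R\subseteq R'$, so $X'\subseteq X$ and we accept.

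\emph{Nonunique-winner model.} Now $X$ is successful if and only if $p$ is secure in $G_3-X$ and reaches every vertex of $G_1-X$. Compute the set $J$ of Lemma~\ref{lem:split}(b) for~$G_1$. If $|X|\le k$, the vertices unreachable from $p$ in $G_1-X$ form the first part of a $k$-split. So the second condition holds exactly if $p$ reaches all of $J\setminus X$.

Go through all $X_0\subseteq J\setminus\{p\}$ with $|X_0|\le k$. Apply Lemma~\ref{lem:cover} to $G_1$ with $J'=J\setminus(X_0\cup\{p\})$. For each $Z\in\mathcal Z$ containing $X_0$, solve the instance
\[
(G_3-X_0,\ p,\ Z\setminus X_0,\ k-|X_0|)
\]
by Theorem~\ref{thm:cut}, and accept if one of these instances has a solution~$X_1$. In that case, $X=X_0\cup X_1$ has size at most $k$ and makes $p$ secure in $G_3-X$. As $X\subseteq Z$, candidate $p$ also reaches all of $J\setminus X$ in $G_1-X$, so $X$ is successful. Conversely, let $X$ be successful with $|X|\le k$. For $X_0=X\cap J$, some $Z\in\mathcal Z$ contains $X$, and $X\setminus X_0$ solves the corresponding instance. There are $2^{O(k^2)}m^{O(1)}$ instances, which gives the time bound.
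\end{proof}

Theorems~\ref{thm:np}, \ref{thm:six}, \ref{thm:p}, and~\ref{thm:five} and Corollary~\ref{cor:four} together prove Theorem~\ref{thm:main}.

\section{Consequences for Exact Multimode Control and Replacing}

Our lower bounds extend to three further problems considered by \citet{MNNRS24}, in which the chair also has a pool of unregistered candidates. In CCRC, the chair replaces at most $\ell$ registered candidates by equally many unregistered ones. In ECCRC, exactly $\ell$ are replaced. In ECCAC+DC, exactly $\ell$ are deleted and exactly a prescribed number are added.

\begin{corollary}
For Schulze, the problems CCRC, ECCRC, and ECCAC+DC are NP-complete for every fixed $n\ge4$ in the nonunique-winner model and every fixed $n\ge5$ in the unique-winner model. For every fixed $n\ge6$, they are W[1]-hard for $\ell$ in both models.
\end{corollary}
\begin{proof}
Membership in NP is clear. For hardness we use the padding of \citet[Lemma~1]{MNNRS24}. Given a CCDC instance, append $\ell$ registered and $\ell$ unregistered dummies to the bottom of every vote, and for ECCAC+DC prescribe $\ell$ additions. In a subelection containing $p$, no dummy wins or lies on a path of positive strength between original candidates. So dummies do not affect the winners. Any deletion of at most $\ell$ original candidates can be completed with dummies to exactly $\ell$ deletions and $\ell$ additions. The instances are thus equivalent, and $n$ and $\ell$ are unchanged.
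\end{proof}

\section{Conclusion and Future Work}

We have classified \CCDC\ for every fixed number of voters. NP-hardness begins at four voters in the nonunique-winner model and at five in the unique-winner model. W[1]-hardness for the deletion limit begins at six in both. Under ETH, our algorithm for five voters and a unique winner is optimal up to the constant in the exponent.

For four and five voters in the nonunique-winner model, a gap remains between our running time and the lower bound of Theorem~\ref{thm:np}. It would be interesting to know whether \textsc{Source-Component Vertex Cut} has a single-exponential algorithm, and how well the three NP-complete cases with at most five voters can be approximated.

\section*{Ethical Statement}

These results concern worst-case complexity. They are meant to help those who choose a voting rule judge when computational hardness can protect a small electorate from its chair.

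\end{document}
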